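# Optimal Sequential Recommendations for Arbitrary Preferences: Regret and Description Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ users receives one item per round for $T$ rounds, answers like or dislike, and never receives an item twice. Karzand and Bresler found the optimal regret when users and items have types and the matrix of type preferences has independent entries. We treat arbitrary preferences. With a catalog of $O(T)$ items, the achievable regret on every matrix is the description length of a list of liked items for each user. This holds up to a factor $O(\log T)$, an additive $O(N)$ and a constant-factor change of horizon. In particular, the Bayes regret under any prior is characterized by a rate–distortion function. With an unlimited catalog, the two quantities, measured per round, agree up to a square, and the square is necessary. For $q_U$ user types, $q_I$ item types and sign-rank $d$, we show that the minimax total regret is
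$$\widetilde\Theta\Big(N+T+\min\big\{q_UT,\ \sqrt{q_Uq_IT},\ dq_U+dT,\ dq_U+\sqrt{dq_IT}\big\}\Big).$$
Independent entries are thus the worst case up to logarithmic factors. Their regret curve is attained on every balanced preference matrix by a polynomial-time algorithm that knows only $N$ and $T$.

## 1 Introduction

A recommendation system can beat guessing only because tastes are redundant: some ratings can be inferred from others. A theoretical analysis usually picks one form of redundancy, such as clusters or low rank, and designs an algorithm for it. Karzand and Bresler [15] carried this out for a model in which both users and items have types, and found an optimal regret curve with five regimes. Both of their bounds assume that the preferences of user types for item types are independent coin flips. They single out dependent preferences as an important open direction.

This paper asks what determines the optimal regret when no form of redundancy is fixed in advance. The relevant quantity turns out to be the information needed to name enough liked items for every user. This can be far smaller than the information in the preference matrix.

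### 1.1 The Recommendation Model

We use the protocol of [8, 15]. The system learns only by recommending, and it cannot repeat a recommendation. It must serve every user in every round, so it commits to $N$ recommendations before seeing any of the answers. One wrong belief can therefore cost $N$ dislikes and return a single bit. Controlling this effect without structural assumptions is the main difficulty.

### 1.2 Contributions

1. **A general characterization.** Every algorithm yields a code for lists of recommendations, and every code yields an algorithm (Theorem 1). For catalogs of size $O(T)$, the two conversions lose only a logarithm, on all matrices simultaneously. For unlimited catalogs we determine the largest possible loss, up to logarithms (Theorem 3).
2. **Dependent preference matrices.** In the model of [15], we bound the regret for an arbitrary law of the type matrix (Theorem 4). We then find the minimax regret under any combination of user types, item types and low rank (Theorem 5). No separation, incoherence, margin or uniformity of type frequencies is needed.

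### 1.3 Comparison to Related Work

The papers [3, 7, 8, 9, 15, 16] study recommendation with limited repetition, each under a particular cluster or metric model. Pasteris et al. [17] allow arbitrary biclustered matrices with $M$ items, and obtain regret $O(\min\{q_U,q_I\}(N+M))$. Their users arrive one at a time in adversarial order and may exhaust their liked items, so the results are not directly comparable. Learning a matrix with few distinct rows, without separation, goes back to [5, 12].

The closest sequential relative of our upper bound is the Prune-and-Eat algorithm of Devale, Phillips and Ramaswami [11] for self-directed apple tasting. It queries the point accepted by the most surviving dense hypotheses. Its halving argument needs an answer after every query. We prove a bound of that form when $N$ queries, one per user, are made at once.

Russo and Van Roy [18] and Arumugam and Van Roy [4] use rate–distortion functions in upper bounds on bandit regret. Those bounds involve an information ratio and the square root of the horizon. Here the regret is linear in the rate, and there is a converse for every prior.

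Several tools are borrowed. Describing a run by the positions of its mistakes is standard; see [6]. Discarding actions of small weight appears in [1]. Zimmert and Seldin [21] add an entropy regularizer to cope with delay. Our change of measure is the usual one from PAC-Bayesian analysis [20]. Learning a few representative items and then searching for their copies is the idea of [8, 15].

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
$$g=\lceil C_0\ln(2NT)\rceil$$
for a sufficiently large absolute constant $C_0$. Appendix D states the standard facts we use.

## 2 Model

### 2.1 Problem Setup and Performance Metric

The catalog is $[M]$ or $\mathbb N$. User $u\in[N]$ has a fixed preference $L_{u,i}\in\{\pm1\}$ for item $i$. In each of $T$ rounds, a randomized algorithm gives every user an item that the user has not received before. It then observes the $N$ preferences.

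The regret $\mathrm{Reg}(L)$ is the expected total number of dislikes. This is $N$ times the regret as normalized in [15].

A *sequential* algorithm has more freedom. It makes one recommendation at a time, chooses whom to serve, and sees each answer immediately. It must still give $T$ items to each user.

### 2.2 User Preferences

For a finite catalog, $L$ is arbitrary. For the catalog $\mathbb N$, the columns of $L$ are i.i.d. from an unknown law $\mu$ on $\{\pm1\}^N$, called the *environment*. We put $\mathrm{Reg}(\mu)=\mathbb E\,\mathrm{Reg}(L)$. An environment is *balanced* if every user likes a random item with probability in $[1/4,3/4]$. Our upper bounds never use the limit $3/4$.

A sign matrix has *sign-rank* at most $d$ if its entries are the signs of nonzero inner products $\langle x_v,y_j\rangle$ in $\mathbb R^d$. Let $1\le d\le q_U\le N$ and $q_I\ge2$. The class $\mathcal E(q_U,q_I,d)$ consists of the balanced environments whose support, viewed as a matrix, has at most $q_U$ distinct rows, at most $q_I$ columns, and sign-rank at most $d$. Taking $d=q_U$ imposes no rank condition.

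A *type model* has a random matrix $\Xi\in\{\pm1\}^{q_U\times q_I}$ and sets $L_{u,i}=\Xi_{\tau_U(u),\tau_I(i)}$. The item types $\tau_I(i)$ are i.i.d. uniform and independent of $\Xi$. The map $\tau_U$ is an arbitrary unknown surjection onto $[q_U]$. Given $\Xi$, this is an environment. In [15], the entries of $\Xi$ are independent and uniform.

## 3 Main Result

### 3.1 Conceptual Preliminaries

**Plans and codes.** A *plan* is a finite set $S$ of user–item pairs. It is an *$s$-plan* if it contains at least $s$ items for every user. Let $D_L(S)$ be the number of its pairs that are disliked.

A *code* is a probability distribution $w$ on plans. The *description length* of $L$ is
$$\Lambda_w(L,s)=-\ln\sum_{S\text{ an }s\text{-plan}}w(S)\,e^{-D_L(S)}.$$
It is at most $\ln(1/w(S))+D_L(S)$ for each $s$-plan $S$. Preferences outside the plan need not be described.

**Unlimited catalogs.** Here inspecting an item also has a price. Let $\mathrm{span}(S)$ be the largest item index in $S$, and put
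$$Y_w(L)=-\ln\sum_{S\text{ a }T\text{-plan}}w(S)\,e^{-D_L(S)-\mathrm{span}(S)},\qquad \lambda_w(\mu)=N+\mathbb E\,Y_w(L).$$
Note that $Y_w\ge T$.

**Partial learning.** Suppose that finding $\ell$ liked items for everyone costs $f(\ell)$. One can take $\ell=T$. Alternatively, one can stop at a smaller $\ell$ and scan about $q_IT/\ell$ items for copies of those found. This suggests the curve
$$\Psi_f=N+T+\min\Big\{f(T),\ \min_{\ell\in[T]}\Big(f(\ell)+\frac{q_IT}{\ell}\Big)\Big\}.$$

### 3.2 Theorem Statements

**Theorem 1 (Regret and description length).** *Let the catalog be $[M]$.*

*(a) For every algorithm, even a sequential one, there is a code $w$ such that for all $L$,*
$$\Lambda_w(L,T)\le N+\ln(eT)\,\mathrm{Reg}(L).$$

*(b) For every code $w$ and integer $s$ with $T<s\le M$, there is an algorithm such that for all $L$,*
$$\mathrm{Reg}(L)\le \frac{7M}{s-T}\,\Lambda_w(L,s)+\frac{14s}{s-T}\,N\ln\frac Ms .$$

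For a prior on $L$, define the rate–distortion value
$$\mathcal R(s)=\min\{I(L;S)+\mathbb E D_L(S)\}.$$
The minimum is over random $s$-plans $S$ jointly distributed with $L$, and $I$ is mutual information.

**Corollary 2.** *Let $M\ge2T$.*

*(i) For every prior, the optimal Bayes regret $\mathrm{OPT}(T)$ satisfies*
$$\frac{\mathcal R(T)-N}{\ln(eT)}\le \mathrm{OPT}(T)\le \frac{14M}{T}\big(\mathcal R(2T)+N\big).$$

*(ii) Let $A_1,A_2,\dots$ be algorithms for horizon $2T$, possibly sequential. One algorithm for horizon $T$ satisfies, for all $j$ and $L$,*
$$\mathrm{Reg}(L)\le \frac{CM}{T}\Big(N+\ln(j+1)+\ln(2eT)\,\mathrm{Reg}_{A_j}(L)\Big).$$

**Theorem 3 (Unlimited catalog).**

*(a) For every algorithm there is a code $w$ with $\lambda_w(\mu)\le(13+\ln T)\,\mathrm{Reg}(\mu)$ for all balanced $\mu$.*

*(b) For every code $w$ there is an algorithm with $\mathrm{Reg}(\mu)\le C\lambda_w(\mu)^2/T$ for all $\mu$.*

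*(c) Let $N\ge4$ be a power of $4$ and let $T\ge N$. There are a balanced $\mu$ and a code $w$ with $\lambda_w(\mu)\le CT\sqrt N\ln N$, although every algorithm has $\mathrm{Reg}(\mu)\ge NT/4$.*

**Theorem 4 (Type models with dependent entries).** *Consider a type model with any law of $\Xi$.*

*(a) Let $G$ be an event determined by $\Xi$, of probability at least $3/4$, on which the environment is balanced. Let $h\ge0$ be nondecreasing and subadditive. Suppose that*
$$\mathbb E\big[e^{-D_\Xi(A)}\mathbf 1_G\big]\le e^{-h(\ell)}$$
*whenever $A\subseteq[q_U]\times[q_I]$ has at least $\ell$ pairs in every row. Then every algorithm has $\mathbb E[\mathrm{Reg}(\mu)\mathbf 1_G]\ge c\Psi_h/g^2$.*

*(b) Let $H(\ell)$ be the entropy of the $q_U\times\ell$ matrix formed by $\ell$ independently and uniformly chosen columns of $\Xi$. If the environment is balanced with probability at least $1-1/N$, some algorithm has expected regret at most $Cg^3\Psi_H$.*

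**Theorem 5 (Types and rank).** *Define*
$$\Psi(q_U,q_I,d)=N+T+\min\big\{q_UT,\ \sqrt{q_Uq_IT},\ dq_U+dT,\ dq_U+\sqrt{dq_IT}\big\}.$$

*(a) Every algorithm has regret at least $c\,\Psi(q_U,q_I,d)/g^3$ on some member of $\mathcal E(q_U,q_I,d)$.*

*(b) One algorithm, given only $N$ and $T$, has regret at most $Cg^4\,\Psi(q_U,q_I,d)$ on every member of every class $\mathcal E(q_U,q_I,d)$.*

*(c) One algorithm, given only $N$ and $T$ and running in time polynomial in them, has regret at most $Cg^5\,\Psi(q_U,q_I,q_U)$ on every member of every class $\mathcal E(q_U,q_I,q_U)$.*

### 3.3 Discussion of Main Result

- **Independent entries are the worst case.** Up to logarithms, the five-regime curve of [15] is
$$\Psi(q_U,q_I,q_U)=N+T+\min\{q_UT,\sqrt{q_Uq_IT}\}.$$
Theorem 4 recovers it with $h(\ell)=q_U\ell/3$ and $H(\ell)\le q_U\ell$. Theorem 5(c) attains it for every balanced matrix, with a larger logarithmic factor than in [15].

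- **Rank and types reinforce each other.** Take $N=q_U=n$, $d=\sqrt n$ and $q_I=T=n^2$. Up to logarithms, using only the types gives regret $n^{5/2}$, and so does using only the rank. The optimum is $n^{9/4}$.

- **Latent factors.** With no restriction on types, the minimax regret for sign-rank $d$ is $\widetilde\Theta(\min\{NT,d(N+T)\})$. Appendix A.2 extends this to noisy feedback.

- **Parallel rounds and model selection are cheap.** When $M=O(T)$, Corollary 2(ii) simulates any sequential algorithm in $T$ rounds. Competing with $K$ algorithms at once adds only $O(\ln K)$.

- **Slack in the horizon is needed.** Let $N=1$ and $T=k^2$. Take $T-k$ liked items and $k$ blocks of $k$ items. One random block is liked and the others are disliked. A $T$-plan can be described with $\ln k$ nats, but the regret is at least $(k-1)/2$.

- **Limitations.** The algorithms of Theorems 1(b) and 5(b) are not efficient in general. By Theorem 3(c), description length alone does not determine the regret for an unlimited catalog. This is why Theorems 4 and 5 need a second algorithmic step.

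## 4 Information-theoretic Lower Bound on Regret

**High-level strategy.** An algorithm with small regret receives feedback that is almost all likes. Such feedback is cheap to describe, and it determines the recommendations. To bound regret from below, it then suffices to show that each *fixed* plan is unlikely to be liked. That calculation involves no adaptivity.

### 4.1 From Algorithms to Codes

*Proof of Theorem 1(a).* Run the algorithm on artificial feedback in which each answer is independently a dislike with probability $1/(T+1)$. Let $w$ be the law of the set of recommended pairs. This set is always a $T$-plan.

Fix $L$ and the algorithm's random seed $\zeta$. Let $r(\zeta)$ be the number of dislikes in the true run. The artificial answers all coincide with the true ones with probability
$$T^{-r(\zeta)}(1+1/T)^{-NT}\ge e^{-N}T^{-r(\zeta)}.$$
In that case the plan has $D_L(S)=r(\zeta)$. By Jensen's inequality,
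$$\sum_Sw(S)e^{-D_L(S)}\ge e^{-N}\,\mathbb E_\zeta (eT)^{-r(\zeta)}\ge e^{-N}(eT)^{-\mathrm{Reg}(L)}.\qquad\square$$

*Proof of Theorem 3(a).* Order the recommendations by round and then by user. Rename the items in order of first use. This does not change the regret, because the columns are i.i.d.

The first recommendation of an item is disliked with conditional probability at least $1/4$. So the plan produced by the true run has expected span at most $4\,\mathrm{Reg}(\mu)$. The first round also shows that $N\le4\,\mathrm{Reg}(\mu)$. In particular,
$$\mathrm{Reg}(\mu)\ge\max\{N,T\}/4.\tag{1}$$
Repeating the preceding proof with the extra factor $e^{-\mathrm{span}(S)}$ gives
$$\lambda_w(\mu)\le2N+(\ln(eT)+4)\,\mathrm{Reg}(\mu)\le(13+\ln T)\,\mathrm{Reg}(\mu).\qquad\square$$

### 4.2 Type Models: Proof of Theorem 4(a)

Let $G'$ be the event that, for every $n\le NT$, no type occurs more than $g(1+n/q_I)$ times among the first $n$ items. The number of other items sharing the type of a given one is $\mathrm{Bin}(n-1,1/q_I)$. A Chernoff bound and a union bound over $n$ and that item give $\Pr(G')\ge0.9$. The event $G'$ is independent of $\Xi$.

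Put $b=(\Psi_h-N-T)/(2g)$. We claim that every $T$-plan $S$ satisfies
$$\mathbb E\big[e^{-D_L(S)-\mathrm{span}(S)}\mathbf 1_{G\cap G'}\big]\le e^{-b}.\tag{2}$$

Let $n=\mathrm{span}(S)$. The hypothesis, applied to a set with one pair per row, gives $h(1)\le q_U+\ln(4/3)\le 2N$. Hence $b\le h(T)/(2g)\le NT$, and (2) holds if $n>NT$.

Otherwise, fix item types for which $G'$ holds, and choose one user of each type. The items of each chosen user in $S$ cover at least
$$\ell=\Big\lceil \frac{T}{g(1+n/q_I)}\Big\rceil$$
types. So $D_L(S)\ge D_\Xi(A)$ for a set $A$ with at least $\ell$ pairs per row. The left side of (2) is therefore at most $e^{-n-h(\ell)}$.

If $n\le q_I$, then $T\le2g\ell$, so $h(\ell)\ge h(T)/(2g)$. If $n>q_I$, then $n\ge q_IT/(2g\ell)$. In both cases $n+h(\ell)\ge b$, which proves (2).

Now take the code of Theorem 3(a). Averaging (2) over $w$ gives $\mathbb E[e^{-Y_w}\mathbf 1_{G\cap G'}]\le e^{-b}$. By Markov's inequality,
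$$\Pr(G\text{ and }Y_w>b-2)\ge0.65-e^{-2}>1/2.$$
Hence
$$\mathbb E[\lambda_w(\mu)\mathbf 1_G]\ge\tfrac12\big(N+\max\{T,b-2\}\big)\ge c\Psi_h/g.$$
Theorem 3(a) completes the proof. $\square$

### 4.3 Low Rank: Proof of Theorem 5(a)

Write $\Psi=\Psi(q_U,q_I,d)$ and
$$f(\ell)=\min\{q_U\ell,\ d(q_U+\ell)\}.$$
This function is nondecreasing and subadditive, and
$$\Psi\le\Psi_f\le C\Psi.\tag{3}$$
The first inequality follows from the AM–GM inequality. For the second, take $\ell=\lceil\sqrt{q_IT/a}\,\rceil$ with $a=q_U$ or $a=d$. If this exceeds $T$, then $aT\le\sqrt{aq_IT}$, and the term $f(T)$ suffices.

We may assume $q_I\le NT$, since larger values do not change $\Psi$. If $d<g$ or $q_I<g$, then $\Psi\le 2g(N+T)$. In that case apply (1) to the uniform law on the two constant columns.

Otherwise, let $\Xi_{v,j}=\mathrm{sign}\langle x_v,y_j\rangle$ for independent standard Gaussian vectors in $\mathbb R^d$. Put $k=\lfloor d/g\rfloor\ge d/(2g)$. Let $G$ be the event that both of the following hold:

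- The environment is balanced.
- Every matrix whose columns are at most $k$ of the $x_v$, or at most $k$ of the $y_j$, has all its singular values in $[0.9\sqrt d,\,1.1\sqrt d]$.

Each row of $\Xi$ consists of independent uniform signs. By Facts D1 and D3, the latter with $t=\sqrt d/20$,
$$\Pr(G^c)\le2Ne^{-q_I/8}+4(NT)^ke^{-d/800}\le1/4.$$

Fix $a\le k$ vectors satisfying the singular value condition, and consider their inner products with a standard Gaussian vector. The joint density is at most $(11/9)^a$ times that of $\mathcal N(0,1.21\,d\,I_a)$. If $Z$ counts the negative products, then
$$\mathbb Ee^{-Z}\le\Big(\frac{11}9\cdot\frac{1+e^{-1}}2\Big)^a\le e^{-a/6}.\tag{4}$$

Let $A$ have at least $\ell$ pairs per row. Given the $y_j$, the rows of $\Xi$ are independent. So (4) gives
$$\mathbb E[e^{-D_\Xi(A)}\mathbf 1_G]\le e^{-q_U\min\{\ell,k\}/6}.$$
Given the $x_v$, the columns are independent. If column $j$ contains $a_j\le q_U$ pairs of $A$, then
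$$\sum_j\min\{a_j,k\}\ge\frac k{q_U}\sum_ja_j\ge k\ell.$$
So the same expectation is also at most $e^{-k\ell/6}$.

Theorem 4(a) therefore applies with
$$h(\ell)=\frac{q_U\min\{\ell,k\}+k\ell}{12}\ge \frac{f(\ell)}{24g}.$$
On $G$, the environment belongs to $\mathcal E(q_U,q_I,d)$. The result follows from (3). $\square$

### 4.4 The Square Is Necessary: Proof of Theorem 3(c)

Let $k=\sqrt N$, and identify the users with the field $\mathbb F_N$. With probability $1/k$ an item is *structured*. Its column is then $((-1)^{\mathrm{Tr}\,P(u)})_u$, where $P$ is a uniform polynomial of degree less than $k$ and $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Otherwise its column is uniform. In both cases, any $k$ entries are independent uniform signs.

*Regret.* Order the recommendations by round and then by user. Call one *fair* if its item is unstructured, or if it is among the first $k$ recommendations of its item. Given the earlier answers and the set of structured items, a fair recommendation is disliked with probability $1/2$. So there are at most $2\,\mathrm{Reg}$ fair recommendations in expectation.

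It follows that, in expectation, at most $2\,\mathrm{Reg}/k$ items are recommended more than $k$ times. The law of the run up to an item's $(k+1)$st recommendation does not depend on whether that item is structured. Hence at most $2\,\mathrm{Reg}/k^2$ of these items are structured, in expectation. Each accounts for at most $N$ recommendations. Thus
$$NT\le2\,\mathrm{Reg}+N\cdot2\,\mathrm{Reg}/k^2=4\,\mathrm{Reg}.$$

*Code.* Choose $n\ge1$ with probability $2^{-n}$. Mark each of the first $n$ items with probability $1/2$. For each marked item, draw a uniform polynomial and put the likes of its column in the plan.

Let $n^*$ be the first index at which every user likes $T$ structured items. Let $m^*$ count the structured items up to $n^*$. Then
$$Y_w\le(1+2\ln2)\,n^*+km^*\ln N.$$
A Chernoff bound gives $\mathbb Em^*\le C(T+\ln N)$, and $\mathbb En^*=k\,\mathbb Em^*$. Since $T\ge N$, we obtain $\lambda_w(\mu)\le CkT\ln N$. $\square$

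## 5 Overview of the Algorithms

**Following a code.** The algorithm keeps a distribution over plans and recommends pairs that are likely to lie in the plan. A dislike of such a pair discredits many plans at once. Within one round, however, many dislikes may discredit the same plans.

We therefore add an entropy term on the pairs themselves. If a pair keeps at least half its weight after a round, its expected cost is paid for by information about the plan. If its weight falls by more than half, the entropy term pays.

**Replaying likes.** The factor $M/T$ in Theorem 1(b) makes it expensive to learn preferences on a large catalog. We first learn them on a small one. We then use the observed likes to build a second code, which only has to name copies of the items already seen. Its description length is $\widetilde O(T)$, so its cost is $\widetilde O(M+N)$.

**Splitting users.** For an efficient first step, we treat a group of users as identical until they disagree. Items are tested on a sample before being sent to the whole group. Every later dislike then moves the user to a group that is smaller by a constant factor.

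## 6 Algorithm Pseudocode

### 6.1 Finite Catalog

Put $\kappa=M/(s-T)$ and $\gamma=2/M$. For a distribution $\pi$ on plans and a pair $\alpha=(u,i)$, let $m_\pi(\alpha)=\Pr_{S\sim\pi}(\alpha\in S)$. Define the compact convex set
$$\mathcal K=\Big\{(\pi,z):\ \mathrm{supp}\,\pi\subseteq\mathrm{supp}\,w,\quad 0\le z\le m_\pi,\quad \sum_iz(u,i)=s\ \text{ for all }u\Big\}.$$
If $\mathcal K$ is empty, the algorithm recommends arbitrarily. Let $X_t(S)$ count the pairs of $S$ that are recommended and disliked in round $t$.

**Algorithm 1: FollowPlans$(w,s)$.** In round $t$:

1. Let $(\pi_t,z_t)$ minimize over $\mathcal K$ the function
$$F_t(\pi,z)=\mathrm{KL}(\pi\|w)+\sum_{t'<t}\mathbb E_\pi X_{t'}(S)+\gamma\sum_\alpha z(\alpha)\ln z(\alpha).$$
2. Call $(u,i)$ *eligible* if $u$ has not received $i$ and $z_t(u,i)\ge1/(2\kappa)$.
3. Independently for each $u$, recommend an eligible $i$ with probability $p_t(u,i)$ proportional to $z_t(u,i)$.

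### 6.2 Unlimited Catalog

An *attempt* is a procedure for $T$ rounds that uses only new items.

**Algorithm 2: Restart.** For $B=N,2N,4N,\dots$, go through a given list of attempts, which may depend on $B$. Run each attempt until its own dislikes exceed $B$. Stop when the horizon is reached.

A *base procedure* $\mathrm{Base}(\ell)$, for $g\le\ell\le T$, serves any given set of users for $\ell$ rounds. It has a catalog of $\beta\ell$ new items, where $1\le\beta\le g$ is an integer. It may also recommend *fillers*, which are new items outside its catalog. A *miss* is a recommendation that is disliked or is a filler. Let $r(\ell)$ bound the expected number of misses, for every set of users, in the environment at hand.

**Algorithm 3: Replay$(\ell,q)$.** Put $m=(\beta+1)\ell$, $k=\lceil32T/\ell\rceil$ and $n=1024(\beta+1)(\ell+q)$.

1. Run $\mathrm{Base}(\ell)$ on all users. Call a user *short* if it has more than $\ell/2$ misses.
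2. Set aside $\ell$ new *reserve* items and give all of them to each short user. Meanwhile, serve the other users with a new run of $\mathrm{Base}(\ell)$.
3. Let $J$ consist of the catalog of step 1 and the reserve, so $|J|=m$. For $j\in J$, let $U_j$ be the set of users observed to like $j$.
4. Take $kn$ new items and define a code $w$ on them. Each item independently receives each label $j\in J$ with probability $1/n$, and no label with probability $1-m/n$. An item $i$ with label $j$ contributes $U_j\times\{i\}$ to the plan.
5. Run FollowPlans$(w,2T)$ with horizon $T$.

**Algorithm 4: Split$(\ell)$.** This is a base procedure with $\beta=g$. Number its items $1,2,\dots$, and treat those beyond $g\ell$ as fillers. Start $\mathrm{Session}(P,0)$ with $P$ the given set of users, and stop after $\ell$ rounds.

$\mathrm{Session}(P,a)$ proceeds as follows.

1. If $|P|<g$, give its members fillers from now on. Otherwise put $b=\min\{|P|,\ell\}$.
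2. Place the members of $P$ in uniformly random order around a cycle. In test round $j\in[g]$, give item $a+i$ to the user in position $i+j$, for each $i\in[b]$. The other members get fillers.
3. *Accept* an item if at least $g/8$ of its $g$ testers like it.
4. Send the accepted items, one per round, to all remaining members. Testers of the current item get a filler instead. After each such round, the members who dislike that item leave together and start a session with pointer $a+b$.
5. When the accepted items run out, the remaining members start a session with pointer $a+b$.

### 6.3 Upper Bound on Regret

**Proposition 6.** *Let $T\ge2g$, and let $\mu$ be balanced with at most $q_I$ columns in its support. Run Restart on the list consisting of $\mathrm{Base}(T)$ and of Replay$(\ell,q)$ for all powers of two $\ell\in[g,T]$ and $q\le2NT$. Then*
$$\mathrm{Reg}(\mu)\le Cg^2\Big[gN+\min\Big\{r(T),\ \min_\ell\Big(r(\ell)+g\beta^2\Big(T+\frac{q_IT}\ell\Big)\Big)\Big\}\Big],$$
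*where $\ell$ ranges over these powers of two.*

The proof is in Appendix B.

## A FollowPlans Performance Analysis

### A.1 Proof of Theorem 1(b)

Fix $L$, and let $\mathcal B$ be its set of disliked pairs. We may assume $\Lambda_w(L,s)<\infty$, so that $\mathcal K$ is nonempty. Put $\Phi_t=\min_{\mathcal K}F_t$. Let $\mathbb E_t$ denote expectation given the rounds before $t$. We show that
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\frac1{7\kappa}\sum_{\alpha\in\mathcal B}p_t(\alpha).\tag{5}$$
The sum on the right is the expected number of dislikes in round $t$.

**Step 1: enough weight is eligible.** Each user has total weight $s$ under $z_t$. Since $z_t\le1$, items already received carry weight at most $T$. Items below the threshold carry at most $M/(2\kappa)=(s-T)/2$. So the eligible weight is at least $M/(2\kappa)$. The algorithm is thus well defined, and
$$p_t(\alpha)\le\kappa\gamma\,z_t(\alpha).\tag{6}$$

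**Step 2: moving the minimizer raises the potential.** Let $\phi(a,b)=a\ln(a/b)-a+b\ge0$.

The function $x\ln x$ has slope $-\infty$ at zero. Hence any coordinate that vanishes at the minimizer of $F_t$ vanishes on all of $\mathcal K$. Drop those coordinates. The function $F_t$ is linear apart from its two entropy terms, so first-order optimality gives, for $(\pi,z)\in\mathcal K$,
$$F_t(\pi,z)\ge\Phi_t+\mathrm{KL}(\pi\|\pi_t)+\gamma\sum_\alpha\phi(z(\alpha),z_t(\alpha)).$$
Since $F_{t+1}=F_t+\mathbb E_\pi X_t$, we obtain
$$\Phi_{t+1}-\Phi_t\ge\mathbb E_{\pi_{t+1}}X_t+\mathrm{KL}(\pi_{t+1}\|\pi_t)+\gamma\sum_\alpha\phi(z_{t+1}(\alpha),z_t(\alpha)).\tag{7}$$

**Step 3: from observed to expected dislikes.** Put $c_0=1-1/e$ and $\nu_t(S)=\sum_{\alpha\in S\cap\mathcal B}p_t(\alpha)$. For fixed $S$, the variable $X_t(S)$ is a sum of conditionally independent Bernoulli variables, one per user, with total mean $\nu_t(S)$. Therefore
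$$\mathbb E_t\,e^{c_0\nu_t(S)-X_t(S)}\le1.\tag{8}$$
By Fact D2, for every outcome of the round,
$$\mathbb E_{\pi_{t+1}}[c_0\nu_t-X_t]\le\mathrm{KL}(\pi_{t+1}\|\pi_t)+\ln\mathbb E_{\pi_t}e^{c_0\nu_t-X_t}.$$
By (8) and Jensen's inequality, the last term has nonpositive conditional expectation. Also,
$$\mathbb E_{\pi_{t+1}}\nu_t=\sum_{\alpha\in\mathcal B}p_t(\alpha)m_{\pi_{t+1}}(\alpha)\ge\sum_{\alpha\in\mathcal B}p_t(\alpha)z_{t+1}(\alpha).$$
Substituting into (7) gives
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\mathbb E_t\sum_{\alpha\in\mathcal B}\Big[c_0\,p_t(\alpha)z_{t+1}(\alpha)+\gamma\,\phi(z_{t+1}(\alpha),z_t(\alpha))\Big].\tag{9}$$

**Step 4: each pair pays its share.** Let $\alpha$ be eligible.

If $z_{t+1}(\alpha)\ge z_t(\alpha)/2$, then $z_{t+1}(\alpha)\ge1/(4\kappa)$. The first term in the bracket is then at least $c_0\,p_t(\alpha)/(4\kappa)$.

Otherwise, $\phi(z_{t+1}(\alpha),z_t(\alpha))\ge\frac{1-\ln2}2z_t(\alpha)$. By (6), the second term is then at least $(1-\ln2)\,p_t(\alpha)/(2\kappa)$.

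Both $c_0/4$ and $(1-\ln 2)/2$ exceed $1/7$. This proves (5).

**Step 5: the range of the potential.** By convexity, $\sum_iz(u,i)\ln z(u,i)\ge-s\ln(M/s)$ for each user. Hence
$$\Phi_1\ge-\gamma Ns\ln(M/s).$$

No pair is recommended twice, so $\sum_tX_t(S)\le D_L(S)$. Let $\pi^*(S)$ be proportional to $w(S)e^{-D_L(S)}$ on the $s$-plans. Rescale each row of $m_{\pi^*}$ to have sum $s$, and call the result $z^*$. Then $(\pi^*,z^*)\in\mathcal K$ and $z^*\ln z^*\le0$. Therefore
$$\Phi_{T+1}\le\mathrm{KL}(\pi^*\|w)+\mathbb E_{\pi^*}D_L=\Lambda_w(L,s).$$

Summing (5) over $t$ gives $\mathrm{Reg}(L)\le7\kappa\,[\Lambda_w(L,s)+\gamma Ns\ln(M/s)]$, as claimed. $\square$

### A.2 Noisy Feedback

Suppose that each answer is flipped independently with probability at most $1/2-\Delta$, where $\Delta>0$ is known. Regret still counts true dislikes. Let $S_L$ be the set of all liked pairs.

**Proposition 7.** *For every code $w$ and $T<s\le M$, there is an algorithm such that, whenever $S_L$ is an $s$-plan,*
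$$\mathrm{Reg}(L)\le\frac{7\kappa}{\Delta^2}\ln\frac1{w(S_L)}+\frac{14s}{s-T}N\ln\frac Ms.$$

*Proof.* View $S$ as the sign matrix that is positive exactly on $S$. Let $d_t(S)$ count the answers in round $t$ that disagree with it. Run FollowPlans with $\gamma=2\Delta^2/M$ and
$$X_t(S)=2\Delta\,(d_t(S)-d_t(S_L)).$$
The unknown term $d_t(S_L)$ does not affect the minimizers.

A recommended pair on which $S$ and $L$ agree contributes nothing to $X_t(S)$. A pair on which they differ contributes $2\Delta V$, where $V\in\{\pm1\}$ and $\mathbb EV\ge2\Delta$. By Fact D1, $\mathbb Ee^{-2\Delta V}\le e^{-2\Delta^2}\le1-\Delta^2$.

Thus (8) holds with $c_0\Delta^2$ in place of $c_0$. Both terms in (9) are multiplied by $\Delta^2$, and so is the right side of (5). In Step 5, take $\pi^*$ to be the point mass at $S_L$, and use $X_t(S_L)=0$. $\square$

For $T\ge g$, take $M=16T$, $s=2T$ and the code from the proof of Theorem 5(b) below. This gives regret $O(\Delta^{-2}g\,d(N+T))$ on balanced environments of sign-rank $d$. For $T<g$ that bound is trivial. The lower bounds persist, since an algorithm can add noise to its own feedback.

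### A.3 Computation for Product Codes

Suppose that $w$ is a product over items, and each factor has explicitly given support of polynomial size. Replace $\pi$ by the product of its item marginals. This preserves $m_\pi$ and $\mathbb E_\pi X_t$, and does not increase $\mathrm{KL}(\pi\|w)$. Minimizing $F_t$ is therefore a convex program of polynomial size with linear constraints.

An approximate solution suffices. Suppose that steps 2 and 3 use $\hat z$ with $\|\hat z-z_t\|_\infty\le1/(20\kappa)$. Eligible pairs then have $z_t\ge0.45/\kappa$ and $\hat z\le\frac{10}9z_t$. Each user has eligible $\hat z$-weight at least $0.45(s-T)$. The analysis in A.1, still applied to the exact minimizers, changes only by a constant factor.

Finally, $\phi(a,b)\ge(a-b)^2/2$ for $a,b\in[0,1]$. By Step 2, inverse-polynomial accuracy in $F_t$ gives such a $\hat z$. The ellipsoid method achieves this accuracy in polynomial time [13].

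## B Performance Analysis for the Unlimited Catalog

### B.1 Restarts

**Lemma 8.** *Suppose that each list has at most $K$ attempts. Suppose also that, for every budget $B\ge B^*$, some attempt in the list has at most $B$ dislikes in $T$ rounds with probability at least $3/4$. Then Restart has regret at most $6K(N+2B^*)$.*

*Proof.* An attempt with budget $B$ costs at most $B+N\le2B$. Let $B_0\le N+2B^*$ be the first budget that is at least $B^*$. Attempts use independent columns, so the budget $2^jB_0$ is reached with probability at most $4^{-j}$. The expected cost is at most
$$2K\Big(2B_0+\sum_{j\ge1}2^{-j}B_0\Big)=6KB_0.\qquad\square$$

### B.2 Replay

**Lemma 9.** *Under the assumptions of Proposition 6, let $q_I\le q\le2NT$. With probability at least $3/4$, Replay$(\ell,q)$ incurs at most*
$$C\big[r(\ell)+gN+g\beta^2(T+qT/\ell)\big]$$
*dislikes.*

*Proof.* **The first two steps.** The expected number of short users is at most $2r(\ell)/\ell$. So steps 1 and 2 have expected cost at most $4r(\ell)$. Their cost exceeds $64r(\ell)$ with probability at most $1/16$.

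Except with probability $Ne^{-\ell/32}\le1/32$, every user likes at least $\ell/8$ reserve items. In that case every user, short or not, belongs to $U_j$ for at least $\ell/8$ items $j\in J$.

**Finding copies.** Divide the $kn$ items of step 4 into $k$ groups of size $n$. In each group, match as many members of $J$ as possible to distinct items with identical columns.

Consider a column of probability $\rho$. Suppose it occurs $V$ times in $J$ and $W$ times in a given group. These are independent binomial variables, and $(V-W)_+\le(2^V-1)2^{-W}$. Since $n\ge4m$,
$$\mathbb E(V-W)_+\le(e^{m\rho}-1)e^{-n\rho/2}\le m\rho\,e^{-n\rho/4}\le 2m/n.$$
Summing over columns and groups, the expected number of failed matches is at most $2kmq/n\le k\ell/512$. Except with probability $1/32$, there are at most $k\ell/16$ of them.

Label each matched item by its partner in $J$, and leave the rest unlabeled. The resulting plan has no dislikes. On the events above, it gives every user at least
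$$k\ell/8-k\ell/16\ge2T$$
items. Its probability under $w$ is at least $n^{-km}(1-m/n)^{kn}$. Hence
$$\Lambda_w(L,2T)\le km(\ln n+2)\le Cg\beta T.$$

**The last step.** Condition on all columns and on steps 1 and 2. Apply Theorem 1(b) with $M/T=kn/T\le C\beta(1+q/\ell)$. On the events above, step 5 has expected cost at most
$$C[g\beta^2(T+qT/\ell)+gN].$$
It exceeds eight times this bound with probability at most $1/8$. The four failure probabilities sum to $1/4$. $\square$

*Proof of Proposition 6.* The list has at most $g^2$ attempts. With probability at least $3/4$, $\mathrm{Base}(T)$ costs at most $4r(T)$. Lemma 8 then gives the bound involving $r(T)$.

If $q_I>NT$, the other bound exceeds $NT$ and is trivial. Otherwise, apply Lemmas 8 and 9 with a power of two $q\in[q_I,2q_I]$. $\square$

### B.3 Two Base Procedures

**Lemma 10.** *Let $Q$ be a distribution on $N\times16\ell$ sign matrices. There is a base procedure with $\beta=16$ such that, in every balanced environment, one may take*
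$$r(\ell)= C\big(N+\mathbb E\ln(1/Q(L'))\big),$$
*where $L'$ consists of $16\ell$ columns drawn from the environment.*

*Proof.* Let $w$ be the law of the set of likes of a matrix drawn from $Q$, restricted to the users being served. Run FollowPlans$(w,2\ell)$ with horizon $\ell$.

Except with probability $Ne^{-\ell/2}\le1/(NT)$, every user likes at least $2\ell$ items of $L'$. In that case $\Lambda_w(L',2\ell)\le\ln(1/Q(L'))$, and Theorem 1(b) applies. The exceptional event contributes at most $1$. $\square$

**Lemma 11.** *In a balanced environment with at most $q_U$ distinct rows, Split$(\ell)$ has at most $C(g^2N+g\,q_U\ell)$ misses in expectation.*

*Proof.* Call a session with $|P|\ge g$ *good* if it accepts at least $b/32$ items and each accepted item is liked by at least $|P|/16$ members.

Consider the $j$th session of a fixed user. Its arguments $(P,a)$ are determined by internal randomness and the columns up to $a$. Its test items are therefore conditionally i.i.d. from $\mu$.

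The fraction of $P$ that likes a test item has mean at least $1/4$. So this fraction is at least $3/16$ with probability at least $1/13$. By Fact D1, except with probability $(2\ell+1)e^{-cg}$, both of the following hold:

- At least $b/32$ test items are liked by a fraction at least $3/16$ of $P$.
- For every test item, the fraction among its testers is within $1/16$ of the fraction in $P$.

The session is then good. A union bound over users and $j\le\ell$ shows that all such sessions are good, except with probability $1/(NT)$. The exception contributes at most $1$, so assume that they are good.

Fix a user $u$, and let $n_u$ count the served users with the same row as $u$. These users always stay together, so every session of $u$ has $|P|\ge n_u$.

When $u$ leaves a session through a dislike, its next session is smaller by a factor of at least $16/15$. This happens at most $16\ln N$ times. A session that $u$ completes lasts at least $b/32\ge\min\{n_u,\ell\}/32$ rounds. There are at most $32(1+\ell/n_u)$ of these.

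The completed sessions use at most $32\ell$ items in total. The others use at most $(16\ln N+1)\ell$. So the pointer never exceeds $g\ell$.

Each session with $|P|\ge g$ causes $u$ at most $2g+1$ misses: $g$ in testing, at most $g$ fillers in step 4, and one dislike. A session with $|P|<g$ causes at most $\ell\le g\ell/n_u$ misses. Thus $u$ has at most $Cg(g+\ell/n_u)$ misses. Sum over $u$, using $\sum_u1/n_u\le q_U$. $\square$

## C Optimal Regret: The Remaining Proofs

*Proof of Corollary 2.* By Fact D2, $\Lambda_w(L,s)$ is the minimum of $\mathrm{KL}(\pi\|w)+\mathbb E_\pi D_L$ over distributions $\pi$ on $s$-plans. If $S$ has conditional law $\pi_L$ given $L$, then $\min_w\mathbb E\,\mathrm{KL}(\pi_L\|w)=I(L;S)$. Hence
$$\min_w\mathbb E\Lambda_w(L,s)=\mathcal R(s),$$
and (i) follows from Theorem 1.

For (ii), let $w_j$ be the code that Theorem 1(a) assigns to $A_j$. Apply Theorem 1(b) to $w=\sum_jw_j/(j(j+1))$ with $s=2T$. $\square$

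*Proof of Theorem 3(b).* For budget $B$, put $M=\lfloor\sqrt{BT/448}\rfloor$. We use one attempt, which is arbitrary if $M<T$. Otherwise it takes two blocks of $M$ new items. On each block it uses the code $w$, with plans truncated to the block. It runs FollowPlans on the product of the two codes, with $s=2T$.

Write $\lambda=\lambda_w(\mu)\ge N+T$, and suppose that $M\ge17\lambda$. For the analysis, extend each block independently to an infinite sequence of items. By Markov's inequality, both sequences have $Y_w\le M-1$ with probability at least $7/8$. In each block we then have
$$\sum_{S\text{ a }T\text{-plan},\ \mathrm{span}(S)\le M}w(S)e^{-D_L(S)}\ge e^{-(M-1)}-e^{-M}\ge e^{-M}.$$

The product code thus has description length at most $2M$. By Theorem 1(b), the conditional expected cost is at most
$$28M^2/T+28N\ln(M/T)\le56M^2/T\le B/8.$$
So the attempt stays within budget with probability at least $3/4$. Apply Lemma 8 with $B^*=448(18\lambda)^2/T$. $\square$

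In the three remaining proofs we may assume $T\ge2g$, since otherwise the regret is at most $2gN$. For each $\ell\in[T]$, there is a power of two $\ell'\in[g,T]$ with $\ell/2\le\ell'\le2g\ell$. Replacing $\ell$ by $\ell'$ at most doubles $q_IT/\ell$. It multiplies a nondecreasing subadditive function by at most $2g$.

*Proof of Theorem 4(b).* The function $H$ is nondecreasing and subadditive. Define $Q$ by drawing a uniform map $[N]\to[q_U]$ and, independently, $16\ell$ random columns of a copy of $\Xi$. Averaged over $\Xi$,
$$\mathbb E\ln(1/Q(L'))\le N\ln q_U+16H(\ell).$$
Apply Lemma 10 and Proposition 6 to each balanced realization. Then average, with $\ell$ rounded as above. This gives $Cg^3\Psi_H$. Unbalanced realizations contribute at most $T$. $\square$

*Proof of Theorem 5(b).* Put $m=16\ell$. Define $Q$ by three uniform choices:

1. a pair $(q,d')\in[N]^2$;
2. a map $[N]\to[q]$, assigning a row to each user;
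3. a $q\times m$ sign matrix of sign-rank at most $d'$.

This distribution does not depend on $q_U$, $q_I$ or $d$. The true matrix $L'$ arises with $q=q_U$ and $d'=\min\{d,q_U,m\}$. By Fact D4,
$$\ln(1/Q(L'))\le(N+2)\ln N+d'(q_U+m)\ln(8eq_Um)\le Cg\,(N+f(\ell)),$$
where $f$ is defined in Section 4.3. Lemma 10, Proposition 6 and rounding give regret at most $Cg^4\Psi_f$. Conclude by (3). $\square$

*Proof of Theorem 5(c).* Use Split as the base procedure. Lemma 11, Proposition 6 with $\beta=g$, and rounding give regret at most $Cg^5\Psi_f$, where $f(\ell)=q_U\ell$. Conclude by (3) with $d=q_U$.

Split runs in polynomial time. The code in Replay is a product over polynomially many items, each with at most $m+1$ possible values. So Appendix A.3 applies. $\square$

## D Standard Facts

**D1 (Chernoff and Hoeffding bounds; see [14]).** A binomial variable $Z$ with mean $a$ satisfies $\Pr(Z\le a/2)\le e^{-a/8}$, and $\Pr(Z\ge x)\le2^{-x}$ for $x\ge6a$. The average of $n$ samples from a population in $[0,1]$, drawn with or without replacement, deviates from its mean by at least $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. If $|V|\le1$, then $\mathbb Ee^{-\eta V}\le e^{-\eta\mathbb EV+\eta^2/2}$.

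**D2 (Gibbs variational principle).** For a distribution $w$ on a finite set and a function $\psi$ with values in $[-\infty,\infty)$,
$$\ln\mathbb E_we^\psi=\max_\pi\{\mathbb E_\pi\psi-\mathrm{KL}(\pi\|w)\}.$$

**D3 (Gaussian singular values [10]).** Let $k\le d$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$.

**D4 (Counting sign matrices [2, 19]).** There are at most $(8eqm)^{d(q+m)}$ sign matrices of size $q\times m$ and sign-rank at most $d$. Indeed, by Warren's theorem, $n\ge v$ quadratic polynomials in $v$ variables have at most $(8en/v)^v$ strict sign patterns. Take $n=qm$ and $v=d(q+m)$. If $n<v$, the trivial bound $2^n$ suffices.
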